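\documentclass[a4paper,11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,array}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}

\newcommand{\ol}{\overline}
\newcommand{\ra}{\rightarrow}
\newcommand{\eps}{\varepsilon}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\CLS}{2\text{--}\mathcal{CLS}^*}
\newcommand{\MU}{2\text{--}\mathcal{MU}^*}
\newcommand{\CL}{\mathcal{CL}}
\newcommand{\C}{\mathfrak{C}}
\DeclareMathOperator{\idg}{idg}
\DeclareMathOperator{\lgth}{lgth}
\DeclareMathOperator{\first}{first}
\DeclareMathOperator{\last}{last}
\DeclareMathOperator{\dist}{dist}

\title{A dichotomy for the shapes of\\
  minimally unsatisfiable subsets of 2-CNFs}
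\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We classify the complexity of finding a minimally unsatisfiable subset (MUS) of a 2-CNF whose shape belongs to a prescribed set.
  Two minimally unsatisfiable 2-CNFs have the same shape if, up to isomorphism, they differ only in the lengths of their implication chains.
  For every set of shapes, finite or infinite, we prove the following dichotomy.
  If membership depends only on the number of unit-clauses, then a shortest such MUS can be found in polynomial time.
  In all other cases it is NP-hard to decide whether one exists.
  For classes defined by shape, this solves the main open problem of Kullmann and Clewer, who had settled the four shapes of deficiency one.
  In particular every nontrivial condition on the deficiency is NP-hard, and so is the existence of an unsatisfiable subset in which each variable occurs at most three times.

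  We also show that the MUSs containing unit-clauses can be enumerated with quadratic delay, and we prove the conjecture of Kullmann and Clewer on enumerating regular paths.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A minimally unsatisfiable subset (MUS) explains why a CNF is unsatisfiable.
There can be exponentially many such explanations, and so one either enumerates them (see \cite{LPMM} for general CNFs and \cite{PS} for Horn CNFs), or searches for one with a desirable property.
For 2-CNFs it is easy to find some MUS, and a shortest one can also be found in polynomial time \cite{BOM}.
Our subject is the search for an MUS with a prescribed structure.

The possible structures are known.
Abbasizanjani and Kullmann \cite{AK} classified the minimally unsatisfiable 2-CNFs (2-MUs).
If we disregard the lengths of the implication chains, then what remains of a 2-MU is its homeomorphism type, which we call its \emph{shape}.
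There is one shape with two unit-clauses (Family I), and one with a single unit-clause (Family II).
The infinitely many shapes without unit-clauses are described by cyclic binary words.
The length of the word is the deficiency, that is, the number of clauses minus the number of variables, and the two words of length one give Families III and IV.

Much less is known about finding these structures inside a given 2-CNF.
Kleine B\"uning, Wojciechowski and Subramani \cite{KBWS} proved that the existence of an MUS of deficiency one is NP-complete.
Kullmann and Clewer \cite{KC} showed that Families I and II can be found in polynomial time, while every class of deficiency one which includes Family III or IV is hard.
As their main open problem they ask for a map of the easy and the hard classes of MUSs.
We give this map for all classes defined by shape.

It does not suffice to treat the shapes one at a time, since a union of hard shapes can be easy.
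For example, an MUS without unit-clauses exists iff the binary clauses are unsatisfiable.
There is also a much less obvious example in digraph theory.
The implication digraphs of 2-MUs of deficiency at least two are ``weak double cycles'' \cite{AK}.
Whether a digraph contains a weak double cycle made of an \emph{odd} number of small cycles can be decided in polynomial time, by the solution of the even cycle problem \cite{ST,RST,McC}.
We show that, unless P = NP, no further easy class of this kind exists for MUSs of 2-CNFs.

As in \cite{KBWS,KC}, hardness comes from two paths in a digraph.
The places where the paths meet spell out a part of the cyclic word, with letter $0$ for a single common vertex and letter $1$ for a common subpath of positive length.
Many sets of shapes can then be handled by the disjoint paths problem of Fortune, Hopcroft and Wyllie \cite{FHW}.
The difficult sets are those which tolerate arbitrarily many letters $1$.
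Here the two paths may overlap, and so a gadget cannot rely on one path blocking the other.
Our main construction is a gadget which still controls both paths in this situation.

The results are as follows.
\begin{enumerate}
\item Section~\ref{sec:translation} translates digraphs into 2-CNFs, and Theorem~\ref{thm:translation} determines the shapes of all MUSs of the translation.
\item Section~\ref{sec:contacts} treats the underlying path problems.
  Theorem~\ref{thm:smooth} shows that it is NP-hard to find two paths which may overlap, but never meet in an isolated vertex.
\item Section~\ref{sec:dichotomy} proves the dichotomy, Theorem~\ref{thm:main}.
  Corollaries~\ref{cor:deficiency}--\ref{cor:approx} apply it and its proof to the deficiency, to bounded variable occurrence, and to measures of simplicity in general.
\item Section~\ref{sec:enum} considers enumeration.
  Theorem~\ref{thm:regular} proves \cite[Conjecture 8.1]{KC}.
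  Theorem~\ref{thm:enum} improves the enumeration of MUSs with unit-clauses from incremental polynomial time to quadratic delay, answering \cite[Question 7.5]{KC}.
\end{enumerate}

\section{Preliminaries}
\label{sec:prelim}

We mostly use the notation of \cite{KC}.
Words are over $\set{0,1}$.
The empty word is $\eps$, the set of nonempty words is $\set{0,1}^+$, and $1^* := \set{\eps, 1, 11, \dots}$.

\subsection{Clause-sets}

The complement of a literal $x$ is $\ol x$, and a pair $x, \ol x$ is a \textbf{clash}.
Clauses are finite sets of literals without a clash, and $a \ra b$ denotes the clause $\set{\ol a, b}$.
By $\CLS$ we denote the class of finite sets of clauses of length one or two, and by $\MU$ the class of its minimally unsatisfiable members.
An MUS of $F$ is a minimally unsatisfiable subset of $F$.

We write $n(F)$, $c(F)$, $u(F)$ and $\ell(F)$ for the numbers of variables, clauses, unit-clauses and literal occurrences of $F$.
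The deficiency is $\delta(F) := c(F) - n(F)$, and $F$ is \textbf{unit-free} if $u(F) = 0$.
The number of variables with exactly $d$ occurrences (counting both signs) is $n_d(F)$.
A variable is \textbf{singular} if one of its two literals occurs exactly once.
Isomorphisms of clause-sets rename variables and flip signs.

\subsection{Digraphs}

Paths and cycles are directed and do not repeat vertices, while walks may repeat vertices.
A path $P$ runs from $\first(P)$ to $\last(P)$ and has $\lgth(P) \ge 0$ arcs.
If $P$ ends where $P'$ starts, then $P;P'$ is their concatenation.

Now consider digraphs whose vertices are literals.
For such a digraph $H$ let $\CL(H)$ be the set of clauses $a \ra b$ for the arcs $(a,b)$ of $H$.
The \textbf{contraposition} $\ol H$ is obtained by complementing all vertices and reversing all arcs, so that $\CL(\ol H) = \CL(H)$.
If $\ol H = H$, then $H$ is a \textbf{digraph with complementation} (a digraph with a given skew-symmetry).
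An arc $(\ol x, x)$ is a \textbf{unit}.
If a cycle $\Gamma$ contains a clash, then $\CL(\Gamma)$ is unsatisfiable.

The implication digraph $\idg(F)$ has both literals of each variable of $F$ as vertices, and has the arc $(a,b)$ iff the clause $a \ra b$ is in $F$.
So the in-degree of a literal is its number of occurrences in $F$.
A path is \textbf{regular} if it contains no clash.
It is \textbf{nearly regular} if it is not regular, but becomes so when its last vertex is removed.

\section{Review of the shapes of 2-MUs}
\label{sec:review}

We use the following known facts on $F \in \MU$, which are collected in \cite[Sections 3 and 4]{KC}.
\begin{enumerate}
\item[(F1)] Both literals of each variable of $F$ occur once or twice \cite{KBZ}.
  We have $\delta(F) \ge 1$ and $u(F) \le 2$, and $u(F) \ne 0$ implies $\delta(F) = 1$ \cite{Lib}.
\item[(F2)] If $\delta(F) = k \ge 2$ and $F$ has no singular variable, then $F$ is isomorphic to $\mathcal B_k := \CL(\Gamma)$, where $\Gamma$ is the cycle with vertex sequence $v_1, \dots, v_k, \ol{v_1}, \dots, \ol{v_k}$ \cite{KBZ,AK}.
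  Each $\mathcal B_k$ is a 2-MU.
\item[(F3)] Replacing the clauses which contain a singular variable by their resolvents on this variable (singular DP-reduction) yields a minimally unsatisfiable clause-set of the same deficiency.
  The resolvents have no clash, and they differ from each other and from the remaining clauses \cite{KZ}.
\item[(F4)] The members of $\MU$ of deficiency one are the following \cite{AK}.
  All displayed implications are binary clauses, $x$ and $y$ have different variables, and the dots stand for new and pairwise different variables.
  \begin{itemize}
  \item Family I: $\set x, \set{\ol x}$; \ or \ $\set x$, $x \ra \dots \ra \ol y$, $\set y$.
  \item Family II: $\set x$, $x \ra \dots \ra \ol x$; \ or \ $\set x$, $x \ra \dots \ra y \ra \dots \ra \ol y$.
  \item Family III: $x \ra \dots \ra \ol x \ra \dots \ra x$.
  \item Family IV: $x \ra \dots \ra \ol x \ra \dots \ra y \ra \dots \ra \ol y$.
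  \end{itemize}
\end{enumerate}
The MUSs in Families I and II are described by single paths.

\begin{theorem}[{\cite[Theorems 6.1 and 6.4]{KC}}]\label{thm:KC}
  Consider $F \in \CLS$ and $\set x \in F$.
  \begin{enumerate}
  \item For $\set y \in F$ with $y \ne x$, the map $P \mapsto \CL(P) \cup \set{\set x, \set y}$ is a bijection from the regular paths from $x$ to $\ol y$ in $\idg(F)$ to the MUSs containing $\set x$ and $\set y$.
  \item The map $P \mapsto \CL(P) \cup \set{\set x}$ is a surjection from the nearly regular paths in $\idg(F)$ starting at $x$ to the MUSs containing $\set x$.
    The image of $P$ has a second unit-clause iff the last arc of $P$ is a unit.
    Otherwise write $P = S;B$ with $\last(B) = \ol{\first(B)}$.
    Then the image has exactly the two preimages $S;B$ and $S;\ol B$.
  \end{enumerate}
\end{theorem}

\subsection{Shapes}

Let $v$ be a new variable.
\textbf{Subdividing} a binary clause $a \ra b$ replaces it by $a \ra v$ and $v \ra b$.
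Subdividing a unit-clause $\set a$ replaces it by $\set v$ and $v \ra a$.
The two new clauses together impose the old clause, while either of them alone can be satisfied by a choice of $v$.
Hence a subdivision of $F$ is minimally unsatisfiable iff $F$ is.

\begin{definition}\label{def:shape}
  A \textbf{shape} is a class of the equivalence relation on $\MU$ generated by isomorphism and subdivision.
  A \textbf{shape class} is an arbitrary union of shapes.
\end{definition}

The measures $u, \delta, n_3, n_4$ are constant on each shape, and so every condition on them defines a shape class.
Family I is a single shape, since its members arise from $\set{\set x, \set{\ol x}}$ by subdivisions.
The same holds for Family II, starting from $\set x$, $x \ra y \ra \ol x$.

\subsection{Rings}

We need the classification of the unit-free shapes in the following explicit form.

\begin{definition}\label{def:ring}
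  Consider a word $w = w_1 \cdots w_k$ with $k \ge 1$.
  A \textbf{$w$-cycle} is a cycle of literals without units, of the form
  \[
    \Gamma = S_1; L_1; S_2; L_2; \dots; S_{2k}; L_{2k},
  \]
  where the paths $S_i$ (\textbf{segments}) and $L_i$ (\textbf{links}) fulfil:
  \begin{enumerate}
  \item For $1 \le i \le k$ we have $S_{i+k} = \ol{S_i}$, and $\lgth(S_i) = 0$ iff $w_i = 0$.
  \item Every link has positive length, and the complements of its inner vertices are not on $\Gamma$.
  \end{enumerate}
  Indices are read modulo $2k$.
  The clause-set $\CL(\Gamma)$ is called a \textbf{$w$-ring}.
\end{definition}

\begin{lemma}\label{lem:ring}
  Consider a $w$-ring $F = \CL(\Gamma)$, where $w$ has length $k$.
  \begin{enumerate}
  \item\label{ring1} The literals $\first(S_i)$, $1 \le i \le 2k$, occur twice in $F$, and all other literals of its variables occur once.
    Thus $\delta(F) = k$, while $n_4(F)$ is the number of zeros in $w$, and $n_3(F)$ is twice the number of ones.
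  \item\label{ring2} $F$ is a $w'$-ring for every rotation $w'$ of $w$.
  \item\label{ring3} Subdivisions of $F$ are $w$-rings.
    A shape class contains either all $w$-rings or none.
  \end{enumerate}
\end{lemma}
\begin{proof}
First we show that the contraposition of an arc of a link is not on $\Gamma$.
This is clear if the arc is incident with an inner vertex of the link.
Otherwise the arc leads from $S_i$ to $S_{i+1}$, and its contraposition leads from $S_{i+k+1}$ to $S_{i+k}$.
That can be an arc of $\Gamma$ only for $k = 1$, where the arc would be a unit.

So $\idg(F) = \Gamma \cup \ol\Gamma$ is the arc-disjoint union of the segments, the links and the contraposed links.
The vertex $\first(S_i)$ is entered by $L_{i-1}$ and by $\ol{L_{i+k}}$, and all other vertices have in-degree one.
Hence $2c(F) = 2n(F) + 2k$.
Since $\first(S_{i+k}) = \ol{\last(S_i)}$, the literals $\first(S_i)$ and $\first(S_{i+k})$ have the same variable iff $w_i = 0$.
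This proves Part~\ref{ring1}.
For Part~\ref{ring2}, start the cycle at another segment.

Subdividing a clause lengthens either one link or one pair $S_i, S_{i+k}$ of segments of positive length.
Furthermore the lengths of the segments and links determine a ring up to isomorphism.
So all $w$-rings arise by subdivisions and isomorphism from the one with $\lgth(S_i) = w_i$ and with all links of length one (length two if $k = 1$).
Part~\ref{ring3} follows.
\end{proof}

The next theorem is a part of the classification in \cite{AK}.
Since our formulation differs, we derive it from (F1)--(F4).

\begin{theorem}[\cite{AK}]\label{thm:rings}
  Every unit-free $F \in \MU$ is a $w$-ring for some $w \in \set{0,1}^+$.
\end{theorem}
\begin{proof}
Family III consists of the $0$-rings, and Family IV of the $1$-rings (with $S_1$ the chain from $\ol x$ to $y$).
For $\delta(F) \ge 2$ we use induction on $n(F)$.
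If there is no singular variable, then $F$ is a $0 \cdots 0$-ring by (F2).

Otherwise some literal $v$ occurs only in one clause $\set{v,a}$, while $\ol v$ occurs in the clauses $\set{\ol v, b_j}$ for $1 \le j \le m$, where $m \in \set{1,2}$.
Replace these clauses by the resolvents $\set{a, b_j}$.
By (F3) and (F1) the result $F'$ is a unit-free 2-MU of the same deficiency, and thus a ring.
If $m = 1$, then $F$ is a subdivision of $F'$.
If $m = 2$, then $a$ occurs twice in $F'$, and so $a = \first(S_i)$ for some $i$.
Passing from $F'$ to $F$ redirects the two arcs entering $a$ to $\ol v$, and adds the arc $(\ol v, a)$.
Hence $F$ is the ring obtained by prefixing $\ol v$ to $S_i$ and appending $v$ to $S_{i+k}$.
\end{proof}

\section{From pairs of paths to MUSs}
\label{sec:translation}

We now take a ring and replace two opposite links by a digraph.
An MUS must choose two paths in this digraph, and every place where they meet adds a letter to the word of the ring.

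\begin{definition}\label{def:network}
  A \textbf{network} is a digraph $G$ with four different terminals $s_1, t_1, s_2, t_2$.
  A \textbf{pair} $(P,Q)$ in $G$ consists of a path $P$ from $s_1$ to $t_1$ and a path $Q$ from $s_2$ to $t_2$.
  \begin{itemize}
  \item The \textbf{contacts} of the pair are the connected components of the digraph formed by the common vertices and arcs of $P$ and $Q$.
    Each contact is a path.
  \item The pair is \textbf{antiparallel} if $P$ and $Q$ visit the contacts in opposite orders.
  \item The \textbf{word} of the pair lists the contacts in the order of $P$, with letter $0$ for a contact of length zero, and letter $1$ for any other contact.
  \end{itemize}
  By $T(G)$ we denote the set of words of the antiparallel pairs in $G$.
\end{definition}

\begin{definition}\label{def:translation}
  Consider a word $w = w_1 \cdots w_k$ with $k \ge 1$, and a network $G$ whose vertices are variables.
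  Take new variables $a_1, b_1, \dots, a_k, b_k$, pairwise different except that $a_i = b_i$ if $w_i = 0$.
  The \textbf{frame} consists of the clauses
  \begin{gather*}
    a_i \ra b_i \quad (w_i = 1), \qquad
    b_i \ra a_{i+1}, \quad b_{i+1} \ra a_i \quad (1 \le i < k),\\
    b_k \ra s_1, \qquad t_1 \ra \ol{b_1}, \qquad
    \ol{a_1} \ra s_2, \qquad t_2 \ra a_k.
  \end{gather*}
  The unit-free clause-set $F(w,G)$ is the union of the frame and $\CL(G)$.
\end{definition}

For $k = 1$ this is essentially the translation of \cite{KBWS} and its variant in \cite[Theorem 5.6]{KC}.
Appendix~\ref{sec:example} gives an example.
The uncrossing step in the following proof is familiar from directed Steiner networks (see \cite{FR}).

\begin{theorem}\label{thm:translation}
  Consider $w \in \set{0,1}^+$ and a network $G$.
  \begin{enumerate}
  \item\label{tr1} For every $\tau \in T(G)$, some subset of $F(w,G)$ is a $w\tau$-ring.
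  \item\label{tr2} Every MUS of $F(w,G)$ is a $w\tau$-ring for some $\tau \in T(G)$.
  \end{enumerate}
\end{theorem}
\begin{proof}
Let $A_i$ be the path of length $w_i$ from $a_i$ to $b_i$.
For any pair $(P,Q)$ let $\Gamma(P,Q)$ be the cycle which runs through the paths
\[
  A_1, \dots, A_k,\ P,\ \ol{A_1}, \dots, \ol{A_k},\ \ol Q,
\]
with one arc from each of them to the next, and one from $\ol Q$ back to $A_1$.
No vertex is repeated, since the vertices of $P$ are positive literals and those of $\ol Q$ are negative.
The clause-set of this cycle consists of the frame, $\CL(P)$ and $\CL(Q)$, and it is unsatisfiable.

Assume that the pair is antiparallel, with word $\tau$ and with contacts $K_1, \dots, K_m$ in the order of $P$.
Then $\ol Q$ visits $\ol{K_1}, \dots, \ol{K_m}$ in this order.
So $\Gamma(P,Q)$ is a $w\tau$-cycle, whose segments are $A_1, \dots, A_k, K_1, \dots, K_m$ followed by their contrapositions.
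This shows Part~\ref{tr1}.

For Part~\ref{tr2} consider an MUS $F'$.
Let $G'$ be the digraph on $V(G)$ with those arcs of $G$ whose clauses are in $F'$.
If a clause of the frame were missing from $F'$, or one of the two paths from $G'$, then the following assignment would satisfy $F'$.
\begin{center}
\small
\begin{tabular}{lll}
  \hline
  missing & values of the $a_j, b_j$ & values on $V(G)$ \\
  \hline
  $a_i \ra b_i$ & $1$ for $a_1, b_1, \dots, a_i$; \ $0$ from $b_i$ on & $0$ \\
  $b_i \ra a_{i+1}$ & $1$ for $j \le i$; \ $0$ for $j > i$ & $0$ \\
  $b_{i+1} \ra a_i$ & $0$ for $j \le i$; \ $1$ for $j > i$ & $1$ \\
  $b_k \ra s_1$ & $1$ & $0$ \\
  $t_1 \ra \ol{b_1}$ & $1$ & $1$ \\
  $\ol{a_1} \ra s_2$ & $0$ & $0$ \\
  $t_2 \ra a_k$ & $0$ & $1$ \\
  path from $s_1$ to $t_1$ & $1$ & $1$ iff reachable from $s_1$ in $G'$ \\
  path from $s_2$ to $t_2$ & $0$ & $1$ iff reachable from $s_2$ in $G'$ \\
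  \hline
\end{tabular}
\end{center}
Thus $F'$ contains the frame, and $G'$ contains a pair $(P,Q)$.
By minimality $F' = \CL(\Gamma(P,Q))$, and after removal of any arc from $G'$ no pair is left.

It remains to show that $(P,Q)$ is antiparallel.
If not, then there are vertices $x, y$ in different contacts such that $x$ precedes $y$ on both paths.
The part of $P$ from $x$ to $y$ has an arc $e$ which is not on $Q$.
Replacing this part by the part of $Q$ from $x$ to $y$ gives a walk from $s_1$ to $t_1$ avoiding $e$.
So $G'$ without $e$ still contains a pair, a contradiction.
\end{proof}

\section{NP-hardness of prescribing the contacts}
\label{sec:contacts}

Three hardness results on $T(G)$ will suffice for all shape classes.

\subsection{Two consequences of the disjoint paths problem}

By \cite{FHW} it is NP-complete to decide whether a network $G_0$ has a pair of vertex-disjoint paths, that is, whether $\eps \in T(G_0)$.
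Two standard transformations give the forms we need.

\begin{lemma}\label{lem:optional}
  Consider a letter $c \in \set{0,1}$.
  Deciding $c \in T(G)$ is NP-hard for networks with $T(G) \subseteq \set{\eps, c}$.
\end{lemma}
\begin{proof}
Add to $G_0$ two new vertices $s, t$, a new path $Z$ of length $c$, arcs from $t_1$ and $s$ to $\first(Z)$, and arcs from $\last(Z)$ to $s_2$ and $t$.
In the new network $G$ the first path is to run from $s_1$ to $t_2$, and the second from $s$ to $t$.
The only choice for the second path is $s, Z, t$.
The first path either avoids $Z$, or it consists of a path from $s_1$ to $t_1$ in $G_0$, then $Z$, and then a path from $s_2$ to $t_2$ in $G_0$.
The latter is possible iff $\eps \in T(G_0)$.
\end{proof}

\begin{lemma}\label{lem:split}
  Deciding $\eps \in T(G)$ is NP-hard for networks with $T(G) \subseteq 1^*$.
\end{lemma}
\begin{proof}
Replace each vertex $v$ of $G_0$ by an arc $(v',v'')$, and each arc $(u,v)$ by $(u'',v')$.
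The new terminals are $s_1', t_1'', s_2', t_2''$.
A path of a pair which visits $v'$ or $v''$ uses the arc $(v',v'')$, and so all contacts have positive length.
Disjoint pairs in the two networks correspond to each other.
\end{proof}

\subsection{Avoiding contacts of length zero}

Call a pair \textbf{smooth} if it has no contact of length zero.
The following reduction has the overall layout of \cite{FHW}.
Both paths traverse a row of gadgets, in opposite directions, and afterwards one of them checks a CNF, using the parts of the gadgets which were left free.
The gadget itself is new, since our paths may share arcs.

\begin{definition}\label{def:module}
  A \textbf{row} consists of $N \ge 1$ \textbf{modules}, each with vertices $1, \dots, 16$.
  The arcs are given by the following table, where $v^-$ and $v^+$ denote vertex $v$ of the previous and of the next module.
  For ease of checking, every arc is listed at both of its ends.
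  \begin{center}
  \begin{tabular}{r|l|l@{\qquad}r|l|l}
    $v$ & arcs from & arcs to & $v$ & arcs from & arcs to \\
    \hline
    $1$ & $2$ & $4, 14^-, 15^-$ & $9$ & $7, 12$ & $10$ \\
    $2$ & $3, 16^-$ & $1, 5$ & $10$ & $9$ & $8, 11$ \\
    $3$ & $4, 8, 15^-$ & $2, 6$ & $11$ & $10, 15$ & $12$ \\
    $4$ & $1, 5$ & $3$ & $12$ & $11$ & $9, 14$ \\
    $5$ & $2, 6$ & $4, 8$ & $13$ & $6, 16$ & $14$ \\
    $6$ & $3, 7$ & $5, 13$ & $14$ & $12, 13, 1^+$ & $7, 15$ \\
    $7$ & $8, 14$ & $6, 9$ & $15$ & $14, 1^+$ & $11, 16, 3^+$ \\
    $8$ & $5, 10$ & $3, 7$ & $16$ & $15$ & $13, 2^+$
  \end{tabular}
  \end{center}
  In the first module, the arcs from and to the previous module are replaced by $(s_1,2)$, $(s_1,3)$ and $(1,t_2)$.
  In the last module $1^+$ stands for $s_2$, and both $2^+$ and $3^+$ stand for a vertex $r_0$.
  The arc $(10,11)$ is the \textbf{channel} of a module.

  A network \textbf{extends} the row if $t_1$ is a new vertex, no new arc is incident with $s_1$, $s_2$ or $t_2$, and new arcs enter modules only at vertex $10$ and leave modules only at vertex $11$.
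\end{definition}

A pair $(P,Q)$ can traverse a module in the following two ways, called the \textbf{states} of the module.
\begin{center}
\begin{tabular}{lll}
  \hline
  \textbf{closed} & $P$ & $2,1,4,3,6,5,8,7,9,10,11,12,14,15$, then $3^+$ or $16, 2^+$ \\
   & $Q$ & $1^+,14,15,11,12,9,10,8,7,6,5,4,3,2,1$ \\
   & contacts & $(2,1), (4,3), (6,5), (8,7), (9,10), (11,12), (14,15)$ \\
  \hline
  \textbf{open} & $P$ & $3,2,5,8,7,6,13,14,15,16,2^+$ \\
   & $Q$ & $1^+,15,16,13,14,7,6,5,8,3,2,1$ \\
   & contacts & $(3,2), (5,8), (7,6), (13,14), (15,16)$ \\
  \hline
\end{tabular}
\end{center}
In both states all contacts are single arcs, which $P$ and $Q$ visit in opposite orders.
Only the open state leaves the channel free.
A closed module can be followed by a module in either state, while an open module can only be followed by a closed one.
We show that a smooth pair has no other possibilities.

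\begin{lemma}\label{lem:rigid}
  Let $(P,Q)$ be a smooth pair in a network extending a row.
  Then $Q$ and the initial part of $P$ up to $r_0$ are obtained by giving each module one of the two states, with no two consecutive modules open.
\end{lemma}
\begin{proof}
The \emph{entry arcs} of a module are the two arcs into $2$ and $3$ from the previous module (or from $s_1$).
Its \emph{return arcs} lead from $1$ to the previous module (or to $t_2$).
We treat the modules in order, with the following induction hypothesis, which is clear for the first module.
\begin{itemize}
\item[(H)] $P$ uses an entry arc and no return arc, while $Q$ uses a return arc and no entry arc.
\end{itemize}
We follow $P$ forwards and $Q$ backwards.
Neither path starts or ends in a module.
The path $P$ cannot move to a vertex it has already \emph{used}, and $Q$ cannot come from a vertex which it visits \emph{later}.
By smoothness, at a common vertex the two paths have the same predecessor or the same successor.
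By (H), the path $Q$ contains $3,2,1$.

\medskip\noindent
\emph{Case 1: $P$ enters the module at $2$.}
The following subpaths are forced, one after the other.
\begin{enumerate}
\item $P$ contains $2,1,4,3,6$.
  At $2$ the predecessors differ, so $P$ follows $Q$ to $1$.
  By (H) it continues with $4,3$, and then $2$ is used.
\item $Q$ contains $7,6,5,4,3$.
  At $3$ the successors differ, so $Q$ comes from $4$.
  The other predecessors $1,2,3$ of $4,5,6$ are visited later.
\item $P$ contains $6,5,8,7,9,10,11$.
  At $6$ the predecessors differ, so $P$ moves to $5$.
  The other successors $4,3,6,8$ of $5,8,7,10$ are used.
\item $Q$ contains $15,11,12,9,10,8,7$.
  At $7$ the successors differ, so $Q$ comes from $8$, and before that from $10$, since $5$ is visited later.
  At $10$ the successors differ, so $Q$ comes from $9$.
  The other predecessors $7,10$ of $9,11$ are visited later.
\item $P$ contains $11,12,14,15$.
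  At $11$ the predecessors differ, so $P$ moves to $12$.
  The other successors $9,7$ of $12,14$ are used.
\item $Q$ contains $1^+,14,15$.
  At $15$ the successors differ, since $P$ has used $11$, and so $Q$ comes from $14$.
  The predecessor of $14$ is not $12$, which is visited later.
  Nor is it $13$, which can be reached only from $6$, or via $16$ from $15$.
\item $P$ continues from $15$ with $3^+$ or with $16,2^+$, since $11$ is used and $13$ leads only to $14$.
\end{enumerate}
So the module is closed.

\medskip\noindent
\emph{Case 2: $P$ enters the module at $3$.}
\begin{enumerate}
\item $P$ contains $3,2,5,8,7$.
  By (H) the predecessors at $3$ differ, so $P$ moves to $2$.
  A move from $2$ to $1$ would by (H) lead via $4$ back to $3$.
  Moves from $5$ to $4$ and from $8$ to $3$ would also repeat $3$.
\item $Q$ contains $8,3$.
  Otherwise it comes from $4$ by (H), and then it contains $6,5,4,3$, since $1$ and $2$ are visited later.
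  But then vertex $5$ is a contact of length zero.
\item $Q$ contains $14,7,6,5,8$.
  At $8$ the successors differ, so $Q$ comes from $5$.
  The other predecessors $2,3,8$ of $5,6,7$ are visited later.
\item $P$ contains $7,6,13,14,15$.
  At $7$ the predecessors differ, so $P$ moves to $6$.
  The other successors $5,7$ of $6,14$ are used.
\item $Q$ contains $1^+,15,16,13,14$.
  At $14$ the successors differ, so $Q$ comes from $13$.
  The other predecessors $6,14$ of $13,15$ are visited later.
\item $P$ contains $15,16,2^+$.
  At $15$ the predecessors differ, so $P$ moves to $16$, and then $13$ is used.
\end{enumerate}
So the module is open, and $P$ leaves it towards $2^+$.

\medskip
In both cases (H) holds for the next module.
Indeed, $P$ uses one of its entry arcs, and $Q$ one of its return arcs.
The path $P$ uses none of its return arcs, since it reaches $14$ and $15$ from within the current module.
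The path $Q$ does not use $(15,3^+)$.
It also does not use $(16,2^+)$, since in Case 2 it moves from $16$ to $13$, while in Case 1 it does not use the only arc into $16$.
\end{proof}

\begin{theorem}\label{thm:smooth}
  From a CNF $\Phi$ one can compute in polynomial time a network $G$ such that the following statements are equivalent:
  \begin{enumerate}
  \item[(a)] $\Phi$ is satisfiable.
  \item[(b)] $T(G) \cap 1^* \ne \emptyset$.
  \item[(c)] $G$ has a smooth pair.
  \end{enumerate}
  Thus deciding (b) and deciding (c) are NP-complete.
\end{theorem}
\begin{proof}
Let $\Phi$ have the variables $x_1, \dots, x_n$ and the nonempty clauses $C_1, \dots, C_m$, $m \ge 1$.
We may assume that each variable occurs in both signs.
Number the literal occurrences of $\Phi$ by $o = 1, \dots, h$, and take a row of $3h$ modules.
Occurrence $o$ gets the consecutive modules $\alpha(o) := 3o-2$ and $\beta(o) := 3o-1$, while module $3o$ is a spacer.

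We extend the row by vertices $r_1, \dots, r_{n+m}$, where $t_1 := r_{n+m}$, and by the following \emph{routes}.
Each route consists of the stated channels, joined by new arcs.
\begin{itemize}
\item For each literal $x \in \set{x_j, \ol{x_j}}$ there is a route from $r_{j-1}$ to $r_j$ through the channels of all $\alpha(o)$ such that $o$ is an occurrence of $\ol x$.
\item For each occurrence $o$ in $C_j$ there is a route from $r_{n+j-1}$ to $r_{n+j}$ through the channel of $\beta(o)$.
\end{itemize}
Every channel lies on at most one route.

Assume (a), and fix a satisfying assignment.
Let $\beta(o)$ be open if the literal at $o$ is true, let $\alpha(o)$ be open if it is false, and let all other modules be closed.
No two consecutive modules are open, and so we obtain a path $Q$ from $s_2$ to $t_2$ and a path $P$ from $s_1$ to $r_0$.
Continue $P$ along the routes of the true literals, and then along the route of one true occurrence in each clause.
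These routes use only channels of open modules.
So $P$ is a path, and no further contacts arise.
The pair is antiparallel and all its contacts are arcs, which gives (b).

Clearly (b) implies (c).
Finally consider a smooth pair $(P,Q)$, with the states given by Lemma~\ref{lem:rigid}.
If after $r_0$ the path $P$ arrives along a route at vertex $10$ of a module, then this module is open, since otherwise $10$ is used.
As $8$ is used, $P$ moves to $11$.
It cannot continue with $12$, from where it could only reach the used vertex $14$, or return via $9$ to $10$.
So $P$ stays on its route.
Hence $P$ selects one literal for each variable, which we set to true, and one occurrence $o$ in each clause.
For such an $o$ the module $\beta(o)$ is open, and therefore $\alpha(o)$ is closed.
The channel of $\alpha(o)$ lies on the route of the complement of the literal at $o$.
This route was thus not selected, and the literal at $o$ is true.
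So (a) holds.
\end{proof}

\section{The dichotomy}
\label{sec:dichotomy}

For the easy side we need one lemma, which answers \cite[Question 6.6]{KC} by a shortest-path argument in the spirit of \cite{BOM}.
``Shortest'' refers to the number of clauses.

\begin{lemma}\label{lem:shortest}
  For $F \in \CLS$ and $\set x \in F$, in time $O(n(F)\,\ell(F))$ one can find a shortest MUS containing $\set x$, or determine that there is none.
\end{lemma}
\begin{proof}
The MUS which Theorem~\ref{thm:KC} assigns to a nearly regular path $P$ has $\lgth(P) + 1$ clauses.
So it suffices to find a shortest nearly regular path starting at $x$.
By minimising $\dist(x,y) + \dist(y, \ol y)$ in $\idg(F)$ over all literals $y$, we find within the time bound a shortest walk $P$ from $x$ which contains a clash, if there is one.
We claim that $P$ is nearly regular.

By minimality, no clash arises before the last vertex $\ol y$.
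Suppose that some vertex $z$ occurs twice.
Cutting out the closed walk between the two occurrences must destroy the clash, and so $y$ lies strictly between them.
Write $P = A;B;C;D$, where $A$ runs from $x$ to $z$, $B$ from $z$ to $y$, $C$ from $y$ to $z$, and $D$ from $z$ to $\ol y$.
Then $A;B;\ol D$ is a shorter walk containing $z$ and $\ol z$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:main}
  Consider any shape class $\C \subseteq \MU$.
  \begin{enumerate}
  \item\label{main1} Assume $\C = \set{F \in \MU : u(F) \in U}$ for some $U \subseteq \set{0,1,2}$.
    Then in polynomial time one can decide whether $F \in \CLS$ has an MUS in $\C$, and if so, find a shortest one.
  \item\label{main2} In all other cases it is NP-hard to decide whether $F \in \CLS$ has an MUS in $\C$, even for unit-free $F$.
    The problem is NP-complete if membership in $\C$ is in NP.
  \end{enumerate}
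\end{theorem}
\begin{proof}
In Part~\ref{main1} we treat each element of $U$ separately.
For two unit-clauses use \cite[Corollary 6.3]{KC}.
For one unit-clause apply Lemma~\ref{lem:shortest} to each $\set x \in F$, after deleting the other unit-clauses.
For no unit-clause delete all unit-clauses, and use the polynomial-time algorithm of \cite{BOM} for a smallest unsatisfiable subset of a 2-CNF.

Now consider Part~\ref{main2}.
Since Families I and II are single shapes, $\C$ contains some but not all unit-free 2-MUs.
Let
\[
  W := \set{w \in \set{0,1}^+ : \text{the $w$-rings belong to } \C}.
\]
By Lemma~\ref{lem:ring} and Theorem~\ref{thm:rings}, the set $W$ is well-defined and closed under rotation, and $\emptyset \ne W \ne \set{0,1}^+$.
A subset of $F(w,G)$ which belongs to $\C$ is an MUS, and so Theorem~\ref{thm:translation} yields
\begin{equation}\label{eq:key}
  F(w,G) \text{ has an MUS in } \C
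  \iff w\tau \in W \text{ for some } \tau \in T(G).
\end{equation}
We choose a fixed word $w$, depending only on $\C$, such that the right-hand side is NP-hard.

\emph{Case 1: There are a nonempty word $w \notin W$ and a letter $c$ with $wc \in W$.}
For the networks of Lemma~\ref{lem:optional}, the right-hand side of \eqref{eq:key} says $c \in T(G)$.

If Case 1 does not apply, then deleting the last letter from a word in $W$ of length at least two gives a word in $W$.
By rotation the same holds for any other letter.
So from now on \emph{$W$ is closed under taking nonempty subsequences}.

\emph{Case 2: There is $w \in W$ with $w1 \notin W$.}
Then for $\tau \in 1^*$ we have $w\tau \in W$ iff $\tau = \eps$.
For the networks of Lemma~\ref{lem:split}, the right-hand side of \eqref{eq:key} says $\eps \in T(G)$.

\emph{Case 3: $W$ is closed under appending the letter $1$.}
If $W$ were also closed under appending $0$, then every nonempty word would be a subsequence of a word in $W$, contradicting $W \ne \set{0,1}^+$.
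So there is $w \in W$ with $w0 \notin W$.
Now for every word $\tau$ we have $w\tau \in W$ iff $\tau \in 1^*$.
Thus the right-hand side of \eqref{eq:key} is statement (b) of Theorem~\ref{thm:smooth}.

For membership in NP, guess the subset together with a certificate that it belongs to $\C$.
\end{proof}

So, unless P = NP, exactly eight shape classes are easy (including the empty class).
Family III and the $\mathcal B_k$ provide unit-free 2-MUs of every positive deficiency, and we obtain:

\begin{corollary}\label{cor:deficiency}
  Let $D$ be a nonempty proper subset of $\set{1,2,\dots}$.
  It is NP-hard to decide whether a 2-CNF has an MUS with deficiency in $D$.
\end{corollary}

The case $D = \set 1$ is the result of \cite{KBWS}.
Other cases are ``deficiency at most $k$'' for any fixed $k \ge 1$, ``deficiency at least two'', and ``odd deficiency''.
The next corollary is an instance of Case 3.

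\begin{corollary}\label{cor:occurrence}
  Deciding whether $F \in \CLS$ has an unsatisfiable subset in which every variable occurs at most $d$ times is NP-complete for $d = 3$, and can be done in polynomial time for every other $d$.
\end{corollary}
\begin{proof}
We can assume that the subset is an MUS.
The class of admitted 2-MUs is empty for $d \le 1$, is Family I for $d = 2$, and is $\MU$ for $d \ge 4$.
For $d = 3$ it is the shape class given by $n_4 = 0$, which contains Family IV but not Family III.
\end{proof}

In \cite{KC} it is proposed to measure the simplicity of an MUS by its structure instead of its size.
For measures which ignore the lengths of chains, we can say exactly when a simplest MUS is easy to find.

\begin{corollary}\label{cor:measure}
  Let $\mu : \MU \ra \set{0,1,2,\dots}$ be computable in polynomial time and constant on each shape.
  If $\mu$ is constant on the unit-free 2-MUs, then an MUS minimising $\mu$ can be found in polynomial time.
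  Otherwise this is impossible unless P = NP.
\end{corollary}
\begin{proof}
In the first case compare one MUS for each available number of unit-clauses.
In the second case let $m$ be the minimum of $\mu$ on the unit-free 2-MUs.
Minimising $\mu$ decides the existence of an MUS in the shape class given by $\mu \le m$, which is NP-hard by Theorem~\ref{thm:main}.
\end{proof}

For the deficiency even a rough approximation is hard.

\begin{corollary}\label{cor:approx}
  Fix $0 < \gamma < 1$.
  It is NP-hard to distinguish the unsatisfiable $F \in \CLS$ with an MUS of deficiency one from those where all MUSs have deficiency greater than $n(F)^{1-\gamma}$.
\end{corollary}
\begin{proof}
Let $G_0$ be a network with $g$ vertices, where we may assume that some pair exists.
Take $r := g^{\lceil 1/\gamma \rceil}$ copies of $G_0$, indicated by superscripts, and add the arcs $(t_1^j, s_1^{j+1})$ and $(t_2^{j+1}, s_2^j)$ for $1 \le j < r$.
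This gives a network $G$ with terminals $s_1^1, t_1^r, s_2^r, t_2^1$.
Between consecutive copies there is just one arc in each direction.
So in any pair the first path uses only the forward arc, and the second path only the backward arc.
Thus a pair in $G$ consists of one pair in each copy.

Let $F := F(0,G)$, which is unsatisfiable.
If $\eps \in T(G_0)$, then $F$ contains a $0$-ring, that is, a member of Family III.
Otherwise every pair in $G$ has at least $r$ contacts, and by Theorem~\ref{thm:translation} every MUS has deficiency at least $r+1$.
Finally $n(F) \le rg + 1 \le (r+1)^{1+\gamma}$, and so $n(F)^{1-\gamma} < r+1$.
\end{proof}

\section{Enumeration of MUSs with unit-clauses}
\label{sec:enum}

For a hard shape class there is no output-polynomial enumeration unless P = NP, since it would recognise an empty output in polynomial time.
We now show that Families I and II have polynomial delay.
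The delay includes the time before the first and after the last output.
The method is backtracking with an exact test for extendability, as in Read and Tarjan \cite{RT}.

For a regular path $P$ in a digraph $G$ with complementation, let $G_P$ be obtained by deleting the vertices of $P$ other than $\last(P)$, together with their complements.
This is again a digraph with complementation.
In such a digraph the existence of a regular path between two given vertices can be decided in linear time \cite{GK} (see also \cite[Corollary 6.2]{KC}).

\begin{theorem}\label{thm:regular}
  Consider a digraph $G$ with complementation which has $\ell$ vertices and arcs in total, a vertex $x$, and a set $Y$ of vertices.
  The regular paths starting at $x$ and ending in $Y$ can be enumerated with delay $O(\ell^2)$ and space $O(\ell)$.
  If there is none, then this is detected in time $O(\ell)$.
\end{theorem}
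\begin{proof}
Add new vertices $z, \ol z$ and the arcs $(y,z)$, $(\ol z, \ol y)$ for $y \in Y$.
We now have to enumerate the regular paths from $x$ to $z$.
Their initial parts form a tree, whose leaves are the paths themselves.
A regular path $P$ starting at $x$ belongs to this tree iff $G_P$ has a regular path from $\last(P)$ to $z$, which is a linear-time test.

Traverse the tree depth-first, storing only the current path and the current position in the arc list of each of its vertices.
Between two outputs the search ascends one branch and descends another one.
On each of the two branches it performs at most one test for each arc of the digraph.
\end{proof}

\begin{theorem}\label{thm:enum}
  For $F \in \CLS$, the MUSs in Family I, the MUSs in Family II, and the MUSs containing a given unit-clause can each be enumerated without repetition, with delay $O(\ell(F)^2)$ and space $O(\ell(F))$.
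\end{theorem}
\begin{proof}
Fix a linear order on the literals, and consider $\set x \in F$.
By Theorems~\ref{thm:KC} and~\ref{thm:regular}, we obtain the MUSs in Family I containing $\set x$ by taking $Y := \set{\ol y : \set y \in F,\ y \ne x}$.
For the whole of Family I we run through all $x$ and admit only $y > x$.

For Family II let $G$ be $\idg(F)$ without its units.
By Theorem~\ref{thm:KC}, each MUS whose only unit-clause is $\set x$ comes from exactly two nearly regular paths $S;B$ and $S;\ol B$ in $G$.
Call $S$ the \emph{stem}, and let $y := \last(S)$.
We have
\[
  B = y, a, \dots, \ol b, \ol y
  \qquad\text{and}\qquad
  \ol B = y, b, \dots, \ol a, \ol y
\]
for out-neighbours $a, b$ of $y$.
The inner part of $B$ is regular (possibly of length zero), and so $a \ne b$.
Requiring $a < b$ thus selects exactly one of the two paths.
To enumerate the MUSs with a given stem $S$, delete all vertices of $S$ and their complements.
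Then apply Theorem~\ref{thm:regular} to each remaining out-neighbour $a$ of $y$, where $Y$ consists of the $\ol b$ for the remaining out-neighbours $b > a$.

It remains to generate the stems.
We claim that a regular path $S$ from $x$ to $y$ is an initial part of a stem iff $\ol y$ is reachable from $y$ in $G_S$.
If $S;S'$ is the stem of $S;S';B$, then $S';B;\ol{S'}$ leads from $y$ to $\ol y$ in $G_S$.
Conversely, take a path from $y$ to $\ol y$ in $G_S$, and cut it off at its first clash.
Appending the result to $S$ gives a nearly regular path whose stem extends $S$.

So we can traverse the tree of initial parts of stems depth-first, and on reaching a node $S$ output the MUSs with stem $S$.
Every leaf yields an output.
Hence between two outputs the search again ascends one branch and descends another one.
At a node $S$ it needs, for each arc leaving $\last(S)$, one reachability test and at most one call of Theorem~\ref{thm:regular} without output, each taking linear time.
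This gives the stated bounds.
Finally, in both families a unit-clause without any output costs only time $O(\ell(F))$, so that we can run through all unit-clauses within the same delay.
\end{proof}

\section{Summary and Outlook}
\label{sec:outlook}

We described the MUSs of $F(w,G)$ by the contacts of two paths (Section~\ref{sec:translation}), and showed that three problems on these contacts are NP-hard (Section~\ref{sec:contacts}).
One of the three reduces to each shape class which separates two unit-free 2-MUs.
Hence, unless P = NP, the number of unit-clauses is the only feature of the shape of an MUS which can be prescribed efficiently (Section~\ref{sec:dichotomy}).
For the classes with unit-clauses we also obtained quadratic delay (Section~\ref{sec:enum}).
Enumeration of the unit-free MUSs was not treated here.
By Theorems~\ref{thm:main} and~\ref{thm:enum}, only the following question remains in order to determine the shape classes with polynomial delay.

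\begin{question}
  Can all MUSs of a unit-free 2-CNF be enumerated with polynomial delay?
\end{question}

The dichotomy does not cover classes which depend on the lengths of the chains.
Among these there are further easy cases, for example the MUSs with a bounded number of clauses.

\begin{question}
  Is there a dichotomy for the classes given by finitely many shapes together with constant lower and upper bounds on the lengths of some of their chains?
\end{question}

\appendix

\section{An example of the translation}
\label{sec:example}

Let $G$ have the arcs $(s_1,t_1)$, $(s_1,z)$, $(z,t_1)$, $(s_2,z)$ and $(z,t_2)$.
The second path of a pair is always $s_2, z, t_2$, and the first path may or may not visit $z$.
So $T(G) = \set{\eps, 0}$.
For $w = 0$ and $a := a_1 = b_1$ the frame is
\[
  a \ra s_1, \qquad t_1 \ra \ol a, \qquad \ol a \ra s_2, \qquad t_2 \ra a.
\]
The clause-set $F(0,G)$ has exactly two MUSs, given by the following cycles.
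\begin{center}
\begin{tabular}{lllll}
  \hline
  cycle & word & $n$ & $c$ & shape \\
  \hline
  $a, s_1, t_1, \ol a, \ol{t_2}, \ol z, \ol{s_2}$ & $0$ & $6$ & $7$ & Family III \\
  $a, s_1, z, t_1, \ol a, \ol{t_2}, \ol z, \ol{s_2}$ & $00$ & $6$ & $8$ & that of $\mathcal B_2$ \\
  \hline
\end{tabular}
\end{center}
If $z$ is split into an arc, then the second MUS becomes a $01$-ring, in which $z$ is replaced by two variables with three occurrences each.

\end{document}
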